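# Equilibria of Random Zero-Sum Matching Games: One Price and Half of All Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the matching equilibria of a market with $n$ agents per side, in which every pair has its own independently drawn zero-sum game. With high probability, every equilibrium obeys a *law of one price*: the values of its games agree up to $O(\log n/n)$ in quantile, with logistic deviations. The price itself is indeterminate, and so are the partners. Each agent is matched, in some equilibrium, with asymptotically **one half** of the opposite side, and the number of equilibria is concentrated around $e^{-\pi^2/6}n^2$. We then show that a platform with bandit feedback can steer the market to a price of its choice with regret $\tilde O(n\sqrt T)$ for horizons $T\le n^2$. This rate is optimal up to logarithmic factors, and optimistic Gale–Shapley does not attain it.

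## 1 Introduction

A matching in a two-sided market is stable if no two agents would leave their partners for each other [2]. When partners go on to play a game, the outcome of that game determines what a match is worth [3]. Athanasopoulos and Dimitrakakis [1] study a platform that learns such a market when the games are zero-sum. They measure its performance by *matching instability*, the smallest subsidy that stabilizes the outcome, and they test their algorithm on independently drawn payoff matrices.

Matching instability vanishes at every equilibrium, so it does not say which one is being learned. In a zero-sum market this matters, because whatever one side gains from the choice is paid by the other. We therefore ask: *what are the equilibria of a random zero-sum market, and can a learning platform choose among them?*

### 1.1 Related work

**Matching games.** Matching equilibrium is due to Jackson and Watts [3]. Garrido-Lucero and Laraki [4] study a related model, including its zero-sum case. With zero-sum games the two sides have exactly opposed preferences, and blocking takes a special form.

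**Example 1.** Suppose that the game values, paid by columns to rows, are
$$V=\begin{bmatrix}0.6&-0.5\\-0.4&0.7\end{bmatrix}.$$
Both perfect matchings are stable. One pays the rows about $0.65$ each and the other about $-0.45$. Now change $V_{12}$ to $0.65$. The pair $(1,2)$ blocks the diagonal matching, since row 1 would receive more than $0.6$ and column 2 would pay less than $0.7$. A pair can block only by fitting *between* two current payments.

**Random markets.** For independent uniform preferences, Pittel [6] used Knuth's integral formula [5] to show that the mean number of stable matchings is asymptotic to $e^{-1}n\log n$. A typical agent has about $\log n$ stable partners [7, 8]. The second-moment analysis of [9] does not give concentration of the count, a question that [10] records as open. Mallows preferences produce exponentially many stable matchings through local rearrangements [10], while several popularity models have at most $n(1+\log n)$ stable pairs in expectation [11]. Correlation between the two sides has been studied by simulation [12]. Exactly opposed preferences also occur in deterministic Latin constructions, where all pairs can be stable [13].

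**Learning.** Matching instability extends the subset instability of [14]. The algorithm UCB-MG of [1] combines Gale–Shapley with the optimistic play of [15]. We keep that style of play and borrow subsampling from many-armed bandits [16, 17].

**Tools.** The weight $\exp(-\sum_{i<j}|x_i-x_j|)$ that arises below describes a one-dimensional self-gravitating gas, whose exact solution and limiting profile are classical [18]. We also use rotations [19], the determinant identity behind the matrix-tree theorem, polynomial eigenfunctions of Gibbs samplers [20], and the permanent inequality of Carlen, Lieb and Loss [21].

### 1.2 Contributions

**1) One price.** We determine the payoff profile of all equilibria simultaneously (Theorem 1).

**2) Half of all pairs.** Our main result is that every agent has $(\tfrac12+o(1))n$ equilibrium partners, spread evenly along its preference list (Theorem 2).

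**3) Number of equilibria.** We prove a law of large numbers for the count (Theorem 3).

**4) Learning.** We identify matching instability with price dispersion (Proposition 1). This leads to an algorithm that targets a prescribed price (Theorem 4), a matching lower bound, and a separation from UCB-MG (Theorem 5).

**Paper structure.** Section 2 collects background and Section 3 defines the model. Section 4 gives the algorithm, Section 5 states the theorems, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries and Notation

**Notation.** We write $L=\log n$, $u\vee v=\max(u,v)$ and $u^+=u\vee0$. The length of a set $I\subseteq\mathbb R$ is $|I|$. The constant $C$ may change from line to line, $\tilde O$ hides logarithmic factors, and $n$ is assumed large.

### 2.1 Two-player zero-sum games

In the game $A\in[-1,1]^{m\times k}$, mixed strategies $\mathbf x,\mathbf y$ lead to an expected payment $\mathbf x^\top A\mathbf y$ from the second player to the first. At every Nash equilibrium this payment is $\operatorname{val}(A)=\max_{\mathbf x}\min_{\mathbf y}\mathbf x^\top A\mathbf y$. The value is monotone in the entries of $A$.

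### 2.2 Two-sided matching

We call the agents $p\in\mathcal P$ *rows* and the agents $a\in\mathcal A$ *columns*. Suppose that the sides have equal size and preferences are strict and complete. For a stable matching $\mu$, let $a$ be the favourite column of $p$ among those that prefer $p$ to their own partner. The *successor* of $p$ is the row $\sigma(p)=\mu(a)$, undefined if there is no such column. We use the following facts about stable matchings $\mu,\mu'$ [19, Sections 1.3 and 2.5].

- **(F1)** If $(p,a)\in\mu\setminus\mu'$, then exactly one of $p,a$ prefers $\mu$ to $\mu'$.
- **(F2)** Giving each row the worse of its two partners yields a stable matching.
- **(F3)** Moving each row on a cycle of $\sigma$ to its successor's partner yields a stable matching, in which those rows are worse off.
- **(F4)** If all rows weakly prefer $\mu$ to $\mu'$, then $\sigma$ is defined on the set of rows whose partners differ, and maps this set into itself.

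## 3 Problem Setting

### 3.1 Random market

Each pair $e=(p,a)$ has a game $A_e$ with value $V_e$.

**Assumptions.**

- **A1.** Each side has $n$ agents, and a single agent has utility $-1$.
- **A2.** The matrices $A_e$ are i.i.d., and $V_e$ has a continuous distribution function $F$.
- **A3.** In each round of learning, the platform prescribes a matching and mixed strategies. For each matched pair, it observes the two actions and the corresponding entry of $A_e$ plus independent, centered, 1-sub-Gaussian noise.

Theorems 1–3 use only that the values are i.i.d. and continuous and that all partners are acceptable. Under the last condition they also cover the Gaussian matrices used in the experiments of [1].

### 3.2 Equilibrium

In a matching equilibrium, partners play a Nash equilibrium and the matching is stable for the utilities $V_e$ and $-V_e$. We identify an equilibrium with its matching, which is almost surely perfect.

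The *quantiles* $W_e=F(V_e)$ are i.i.d. uniform on $[0,1]$. Let $W_\mu(g)$ be the quantile of the match of agent $g$. Then $e=(p,a)$ blocks $\mu$ exactly when
$$W_\mu(p)<W_e<W_\mu(a).\tag{1}$$

**Definition 1 (Price).** The *profile* of a perfect matching is the list $x_1>\dots>x_n$ of its quantiles. Its *price* is the median $q=x_h$, where $h=\lceil n/2\rceil$. Two agents form an *equilibrium pair* if some equilibrium matches them.

### 3.3 Regret

Let $U_g$ be the expected utility of agent $g$ under a matching $\mu$ and strategies $X$.

**Definition 2 (Matching instability [1]).** $\mathbf{MI}(\mu,X)$ is the least total $\sum_g s_g$ of subsidies $s_g\ge0$ such that, of the two inequalities
$$U_p+s_p\ge V_{pa},\qquad U_a+s_a\ge -V_{pa},\tag{2}$$
at least one holds for every pair and both hold for every matched pair. The regret is $R_T=\sum_{t\le T}\mathbf{MI}(\mu_t,X_t)$.

The individual rationality constraint of [1] is automatic under A1. Expectations of $R_T$ include the draw of the market. For a perfect matching, put $\operatorname{Disp}(\mu)=\min_v\sum_{e\in\mu}|V_e-v|$.

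**Proposition 1.**

1. *If $\mu$ is perfect and $X$ produces the payments $(u_e)_{e\in\mu}$, then for every $v$,*
$$\mathbf{MI}(\mu,X)\le\sum_{e\in\mu}\big(|u_e-v|+|u_e-V_e|\big).$$
2. *Suppose that $F$ is supported on an interval, with a density bounded away from zero there. With probability $1-O(n^{-7})$, every perfect matching with Nash play satisfies*
$$\operatorname{Disp}(\mu)-C\log^2n\le\mathbf{MI}(\mu,X)\le\operatorname{Disp}(\mu).$$

## 4 Price-Targeting Algorithm

By Proposition 1, the platform can succeed without learning anyone's preference list. It only needs $n$ disjoint games with values close to a common target $v$.

**Algorithm 1.** Input: target $v$, group size $d$, tolerance $\varepsilon$, confidence level $\delta$.

1. Split the market into groups, each having $g$ rows and $g$ columns for some $d\le g<2d$.
2. In each round:
   - Let $\hat A_e(i,j)$ be the mean of the $N_e(i,j)$ observations of that entry, or $0$ if there are none. Form $\overline A_e$ and $\underline A_e$ by adding and subtracting $\sqrt{2\log(1/\delta)/(1\vee N_e(i,j))}$.
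   - Call a pair within a group *live* if $[\operatorname{val}\underline A_e,\operatorname{val}\overline A_e]$ meets $[v-\varepsilon,v+\varepsilon]$.
   - Choose a perfect matching of live pairs, or any perfect matching if there is none.
   - In each matched pair, the row plays a maximin strategy of $\overline A_e$ and the column plays a minimax strategy of $\underline A_e$.

## 5 Results

### 5.1 The set of equilibria

**Theorem 1 (One price).** *With probability $1-O(n^{-6})$, both of the following hold.*

1. *Every equilibrium satisfies, for all $i$,*
$$\Big|\,n(x_i-q)-\log\frac{n+1-i}{i}\Big|\le\frac{C\log n}{\sqrt{\min(i,\,n+1-i)}}.\tag{3}$$
2. *Every point of $[0,1]$ is within $C\log n/n$ of the price of some equilibrium.*

Stability thus forces near-equality within each side, but leaves the division between the sides free.

**Theorem 2 (Half of all pairs).** *Fix $\eta>0$. With probability $1-O(n^{-6})$, for every agent and every interval $I\subseteq[0,1]$, the number of equilibrium pairs that contain the agent and have quantile in $I$ is within $\eta n$ of $|I|\,n/2$.*

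In particular, there are $(\tfrac12+o(1))n^2$ equilibrium pairs. The constant arises as $\prod_{j\ge2}(1-j^{-2})$, where the numbers $j^{-2}$ are the eigenvalues of the limiting successor kernel.

**Theorem 3 (Law of large numbers).** *For a fixed interval $I\subseteq[0,1]$, let $S(I)$ be the number of equilibria with price in $I$. Then*
$$S(I)/n^2\longrightarrow e^{-\pi^2/6}\,|I|\qquad\text{in probability and in mean.}$$

### 5.2 Learning

**Theorem 4.** *Let $v\in[-1,1]$ satisfy $c_1t\le\Pr(|V_e-v|\le t)\le c_2t$ for $0<t\le2$, with constants $c_1,c_2>0$. Run Algorithm 1 with*
$$d=\min\Big(n,\Big\lceil\sqrt{T/(mk)}\Big\rceil\Big),\qquad\varepsilon=\min\Big(2,\frac{10\log(2nT)}{c_1d}\Big),\qquad\delta=\frac1{2mkn^2T^2}.$$
*Then $\mathbb E R_T$ and $\mathbb E\sum_t\sum_{e\in\mu_t}|u_{e,t}-v|$ are both $\tilde O(n\sqrt{mkT}+T)$. For $T\le n^2$ this is $\tilde O(n\sqrt{mkT})$.*

**Theorem 5.** *Let $m=k=1$, let the values be uniform on $[-1,1]$, and let the noise be standard Gaussian.*

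1. *For $T\le n^2$, every algorithm has $\mathbb ER_T\ge n\sqrt T/(C\log^3n)$.*
2. *For $T\le n/2$, UCB-MG with the parameter of [1, Theorem 1] has $\mathbb ER_T\ge nT/(C\sqrt{\log n})$.*

The first bound applies to algorithms that may approach any equilibrium. Choosing the price therefore costs at most logarithmic factors here.

The second bound shows that the rate $\tilde O(n\sqrt{mkT})$ stated for UCB-MG in [1] needs a correction. The final Cauchy–Schwarz step of that proof counts $T$ observations, whereas there can be $nT$. With this change it gives $\tilde O(n^{3/2}\sqrt{mkT})$, which Theorem 4 improves by a factor $\sqrt n$ in random markets with $T\le n^2$.

## 6 Conclusion and Future Work

A random zero-sum market has equilibria near every price, each with the same logistic profile, and together they use half of all pairs. A learning platform can select the price at little cost.

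Our bounds leave open the optimal regret at **longer horizons**, since Algorithm 1 retains a polylogarithmic instability per round. We also do not claim that its dependence on $m$ and $k$ is optimal. Another direction is **heterogeneous agents**, whose skills make the law of a game depend on the pair.

## Appendix Outline

- **Appendix A** proves Proposition 1.
- **Appendix B** analyzes a single equilibrium and proves Theorem 1.
- **Appendix C** gives a concentration inequality across prices.
- **Appendices D–G** prove Theorems 2–5, in order.

## A Proof of Proposition 1

• *Statement 1.* For $e=(p,a)\in\mu$, set $s_p=(\max(v,V_e)-u_e)^+$ and $s_a=(u_e-\min(v,V_e))^+$. Their sum is at most $|u_e-v|+|u_e-V_e|$, and both inequalities in (2) hold for $e$. Every row now has at least $v$ and every column at least $-v$. So the first inequality holds for all pairs of value at most $v$, and the second holds for all other pairs.

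• *Statement 2.* The upper bound follows from Statement 1. For the lower bound, we claim that for every $r$, each $r\times r$ submatrix of $W$ has an entry in every open subinterval of $[0,1]$ longer than $20L/r$. Such an interval contains one of at most $n$ grid intervals of length $10L/r$. The claim therefore fails with probability at most $\sum_{r\ge1}n^{2r+1}n^{-10r}=O(n^{-7})$.

Let $v_1\le\dots\le v_n$ be the matched values and let $s$ be feasible. Let $\alpha_r$ be the $r$-th smallest of the numbers $U_p+s_p$, and $\beta_r$ the $r$-th largest of the numbers $-U_a-s_a$. Then $\alpha_r\ge v_r$ and $\beta_r\le v_{n+1-r}$, so the interval $(\alpha_r,\beta_r)$ is empty or lies in the support of $F$. By (2), some $r\times r$ submatrix of $V$ has no entry in it. Hence $\beta_r-\alpha_r\le CL/r$, and
$$\sum_gs_g=\sum_{r=1}^n\big[(\alpha_r-v_r)+(v_{n+1-r}-\beta_r)\big]\ge\sum_{r\le n/2}\Big(v_{n+1-r}-v_r-\frac{CL}r\Big)\ge\operatorname{Disp}(\mu)-CL^2.\qquad\square$$

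## B Proof of Theorem 1

For a profile $x$, let $\mathbb E_x$ refer to the market conditioned on the diagonal matching being an equilibrium with $W_{ii}=x_i$. By (1), the other entries are independent, and $W_{ij}$ is uniform on $[0,1]\setminus(x_i,x_j)$. Here $(x_i,x_j)$ is empty if $x_i>x_j$. Define the normalized gaps
$$\xi_r=r(n-r)(x_r-x_{r+1}),\qquad1\le r<n.$$
The price and the gaps determine the profile.

**Lemma 1.** *Let $\Phi(W,\mu)\ge0$ be invariant under relabelling of rows and of columns. Then*
$$\mathbb E\sum_{\mu\text{ equilibrium}}\Phi=n^2\int_0^1\mathbb E_\xi\big[\omega(x)\,\mathbb E_x\Phi\big]\,dq,$$
*where the $\xi_r$ are i.i.d. exponential with mean $1$ and*
$$\omega(x)=\mathbf 1\{x\in(0,1)^n\}\prod_{i<j}(1-x_i+x_j)\,e^{x_i-x_j}\in[0,1].$$

*Proof.* There are $n!^2$ ways to choose a matching and order its pairs. Given its profile, the matching is stable with probability $\prod_{i<j}(1-x_i+x_j)$. Since $\sum_{i<j}(x_i-x_j)=\sum_r\xi_r$, this probability equals $\omega(x)e^{-\sum\xi_r}$. Finally, $dx=dq\,d\xi/(n-1)!^2$. $\square$

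Call a profile, or a matching with that profile, *regular* if
$$\Big|\sum_{r=i}^j(\xi_r-1)\Big|\le20L\sqrt{j-i+1}\qquad\text{for all }1\le i\le j<n.$$
Put $z_i=n(x_i-q)$ and $\lambda(u)=\log\frac{1-u}u$.

**Lemma 2.** *The expected number of irregular equilibria is at most $2n^{-6}$. There is $\ell=C_1L/n$, with a constant $C_1\ge20$, such that the following hold uniformly over regular profiles.*

1. *The bound (3) holds, $x_1-x_n<\ell$, and $\sum_i|x_i-q|=O(1)$.*
2. *The function $u\mapsto z_{\lceil nu\rceil}$ converges to $\lambda$ on $(0,1)$, pointwise and in mean square.*
3. *If $\ell\le q\le1-\ell$, then $\omega(x)=e^{-\pi^2/6}+o(1)$.*

*Proof.* We have $\mathbb Ee^{\theta(\xi_r-1)}\le e^{2\theta^2}$ for $|\theta|\le\frac12$. Taking $\theta=\pm1/(2\sqrt{j-i+1})$ shows that each regularity condition fails with probability at most $4n^{-10}$. A union bound and Lemma 1 give the first claim.

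For $i<h$ we have $z_i=\sum_{r=i}^{h-1}w_r\xi_r$, where $w_r=\frac1r+\frac1{n-r}$ is decreasing and at most $2/r$. The weights sum to $\log\frac{n+1-i}i+O(1/i)$. On a dyadic block $2^ji\le r<2^{j+1}i$, Abel summation bounds $|\sum w_r(\xi_r-1)|$ by $40L/\sqrt{2^ji}$. Summing over $j$ gives (3). The case $i>h$ is symmetric and the case $i=h$ is immediate. The mean square of the error in (3) is $O(L^3/n)$, and Statements 1 and 2 follow.

The sum $\sum_{i<j}(x_i-x_j)^2$ equals the empirical variance of the $z_i$. It therefore tends to $\int_0^1\lambda^2=\pi^2/3$. Statement 3 follows from $\log((1-y)e^y)=-y^2/2+O(y^3)$ for $0\le y\le\ell$. $\square$

*Proof of Theorem 1.* Lemma 2 gives Statement 1. A union bound over grid intervals of length $\ell/2$ shows that, with probability $1-O(n^{-8})$, every row and column has an entry in every open subinterval of $[0,1]$ of length $\ell$.

Take an equilibrium with $x_n>\ell$. Each row has an entry in $(x_n-\ell,x_n)$, which the corresponding column prefers to its match. So $\sigma$ is everywhere defined and has a cycle. By (F3) we obtain an equilibrium that is worse for the rows and whose smallest quantile exceeds $x_n-\ell$. Repeating this step, we reach $x_n\le\ell$. The same argument for the columns raises $x_1$, in steps smaller than $\ell$, until $x_1\ge1-\ell$. Every profile has range less than $\ell$, so Statement 2 follows. $\square$

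## C Concentration across prices

Split $[0,1]$ into equal cells $I_1,\dots,I_M$, where $3$ divides $M$ and $\ell\le1/M\le2\ell$. Let $J_\nu=I_{\nu-1}\cup I_\nu\cup I_{\nu+1}$, with indices modulo $M$. A random variable is *$\nu$-local* if it is a function of $(W_e\mathbf 1\{W_e\in J_\nu\})_e$.

By (1), only entries between $x_n$ and $x_1$ can block a matching. Thus the set of regular equilibria having a quantile in $I_\nu$ is $\nu$-local.

**Lemma 3.** *If each $Y_\nu$ is bounded and $\nu$-local, then*
$$\mathbb Ee^{\sum_\nu Y_\nu}\le\prod_\nu\big(\mathbb Ee^{6Y_\nu}\big)^{1/6}\qquad\text{and}\qquad\operatorname{Var}\sum_\nu Y_\nu\le6\sum_\nu\operatorname{Var}Y_\nu.$$

*Proof.* Theorem 1.1 of [21] states that, for a uniform random permutation $\rho$ of a finite set and nonnegative functions $f_j$,
$$\mathbb E\prod_jf_j(\rho(j))\le\prod_j\big(\mathbb Ef_j(\rho(j))^2\big)^{1/2}.$$
Restrict $\nu$ to one residue class modulo $3$, so that the $J_\nu$ partition $[0,1]$ into parts of equal length. We claim that nonnegative $\nu$-local variables $G_\nu$ satisfy $\mathbb E\prod G_\nu\le\prod(\mathbb EG_\nu^2)^{1/2}$.

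Suppose first that there is a single variable $W_e$. Then $G_\nu$ is constant off $J_\nu$. Let $f_\nu$ equal the average of $G_\nu$ over $J_\nu$ at one fixed point, the same for all $\nu$, and equal that constant elsewhere. The left side above is then $\mathbb E\prod G_\nu$, and Jensen's inequality on the right gives the claim. For several independent variables, apply this case to one variable at a time.

Hölder's inequality over the three residue classes gives the first assertion. For the second, apply the first to $\theta(Y_\nu-\mathbb EY_\nu)$ and compare second-order terms as $\theta\to0$. $\square$

## D Proof of Theorem 2

An equilibrium pair may belong to many equilibria. By (F2), exactly one of them is worst for the rows, and we charge the pair to it. By (F3) and (F4), the pair $(p,\mu(p))$ is charged to $\mu$ exactly when no cycle of $\sigma$ avoids $p$. Let $\tau(\mu)$ be the number of such rows $p$.

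**Lemma 4.** *Fix $q_0>0$. Uniformly over regular profiles in $(0,1)^n$ with $q\ge q_0$,*
$$\mathbb E_x\tau\longrightarrow\tfrac12e^{\pi^2/6}.$$

*Proof.* It suffices to consider an arbitrary sequence of such profiles.

• *Step 1. A determinant.* In the conditioned market, $\sigma(i)$ maximizes $W_{ij}$ over those $j\ne i$ with $W_{ij}<x_{i\vee j}$. It depends only on row $i$, so the successors are independent. Let $B_{ij}=\mathbf 1\{\sigma(i)=j\}$, $Q=\mathbb E_xB$ and $D(\zeta)=\det(\mathrm{Id}-\zeta Q)$.

Delete row and column $i$ from $B$. If no cycle avoids $i$, the remaining matrix is nilpotent. Otherwise it has eigenvalue $1$. The corresponding principal minor of $\mathrm{Id}-B$ is thus $1$ in the first case and $0$ in the second. Determinants are multilinear in the rows, so
$$\mathbb E_x\tau=\frac d{dw}\det(w\,\mathrm{Id}-Q)\Big|_{w=1}=nD(1)-D'(1).\tag{4}$$
Likewise, $D(1)$ is the probability that $\sigma$ has no cycle. This requires a row with no successor, so $D(1)\le n(1-x_n)^{n-1}$. Since $x_n\ge q_0-\ell$, we get $nD(1)\to0$.

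• *Step 2. The limiting kernel.* The density of $W_{ij}$ on its support is $\rho_{ij}=1/(1-(x_j-x_i)^+)\in[1,1+2\ell]$. For $i\ne j$, writing $W_{ij}=q+y/n$ gives
$$nQ_{ij}=\rho_{ij}\int_{-nq}^{z_{i\vee j}}\prod_{l\ne i,j}\Big(1-\frac{\rho_{il}}n(z_{i\vee l}-y)^+\Big)dy.$$
Let $r=i\vee j\vee h$. The factors with $l\le h$ bound the integrand by $\exp(-(z_r-y)^+/3)$. In particular,
$$nQ_{ij}\le2(|z_i|+3).\tag{5}$$

Take $i=\lceil nu\rceil$ and $j=\lceil nv\rceil$, with distinct $u,v\in(0,1)$. By Lemma 2, at $y=\lambda(w)$ with $w>u$ the integrand tends to
$$\exp\Big(-\int_0^1\big(\lambda(u\vee t)-\lambda(w)\big)^+dt\Big)=\exp\Big(-\int_u^w\frac{dt}{1-t}\Big)=\frac{1-w}{1-u}.$$
Since $|\lambda'(w)|=1/(w(1-w))$, dominated convergence yields
$$K_n(u,v):=nQ_{\lceil nu\rceil,\lceil nv\rceil}\longrightarrow K(u,v):=\frac1{1-u}\int_{u\vee v}^1\frac{dw}w.$$
The bound in (5) converges in mean square. Hence $K_n\to K$ in mean square on $(0,1)^2$, that is, in Hilbert–Schmidt norm.

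• *Step 3. Its spectrum.* For a Hilbert–Schmidt operator $H$ with eigenvalues $\theta_j$, the regularized determinant is $\det_2(\mathrm{Id}-H)=\prod_j(1-\theta_j)e^{\theta_j}$. It is Lipschitz on bounded sets in Hilbert–Schmidt norm [22, Theorem 9.2].

The operator $K_n$ has the same nonzero eigenvalues as $Q$, and $Q$ has zero diagonal. Therefore $D(\zeta)=\det_2(\mathrm{Id}-\zeta K_n)$.

Direct integration shows that $K$ maps $u^{j-1}$ to $j^{-2}(1+u+\dots+u^{j-1})$. So $K$ is triangular in the orthonormal basis of Legendre polynomials, with diagonal $(j^{-2})_{j\ge1}$. Its compressions to polynomials of bounded degree converge to it in Hilbert–Schmidt norm. It follows that, locally uniformly in $\zeta\in\mathbb C$,
$$D(\zeta)\longrightarrow\prod_{j\ge1}\Big(1-\frac\zeta{j^2}\Big)e^{\zeta/j^2}.$$
The derivatives converge as well, and
$$-D'(1)\longrightarrow e^{\pi^2/6}\prod_{j\ge2}(1-j^{-2})=\tfrac12e^{\pi^2/6}.$$
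Now apply (4). $\square$

*Proof of Theorem 2.*

• *The mean.* Fix a closed interval $I\subset(0,1)$. By Lemmas 1, 2 and 4, the expected number of pairs charged to equilibria with price in $I$ is
$$n^2\big(|I|\,e^{-\pi^2/6}\cdot\tfrac12e^{\pi^2/6}+o(1)\big)=\big(\tfrac12|I|+o(1)\big)n^2.$$
Irregular equilibria contribute only $O(n^{-5})$, because $\tau\le n$.

When all equilibria are regular, the quantile of a pair is within $\ell$ of the price of the equilibrium to which it is charged. On average only $O(nL)$ entries lie within $\ell$ of an endpoint of $I$. The same asymptotic mean therefore holds for equilibrium pairs with quantile in $I$. It extends to all intervals, since a set of length $t$ contains $tn^2$ entries on average. By symmetry, the mean for each agent is $(\tfrac12|I|+o(1))n$.

• *Concentration.* Fix an agent. Count its pairs that have quantile in $I\cap I_\nu$ and belong to a regular equilibrium, and let $Y_\nu$ be the minimum of this count and $L^2$. Then $Y_\nu$ is $\nu$-local.

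The agent's number of entries in a cell is binomial with mean $O(L)$, so it exceeds $L^2$ with probability smaller than any power of $n$. Thus, with probability $1-O(n^{-6})$, the sum $\sum_\nu Y_\nu$ is the desired count for every agent. In particular it has the same asymptotic mean. Lemma 3 and Hoeffding's lemma give
$$\mathbb Ee^{\theta\sum(Y_\nu-\mathbb EY_\nu)}\le e^{M\theta^2L^4}.$$
As $M\le n$, a deviation of $\eta n$ has probability at most $2\exp(-\eta^2n/(4L^4))$. Take a union bound over the agents and over intervals with endpoints in a fixed fine grid. Monotonicity in $I$ then covers all intervals, after rescaling $\eta$. $\square$

## E Proof of Theorem 3

Let $Y_\nu$ count the regular equilibria with price in $I\cap I_\nu$. By Lemmas 1 and 2,
$$\mathbb E\sum_\nu Y_\nu=(e^{-\pi^2/6}|I|+o(1))n^2,\qquad\mathbb E\Big|S(I)-\sum_\nu Y_\nu\Big|\le2n^{-6}.$$
The theorem thus follows from Lemma 3 and the next estimate.

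**Lemma 5.** $\sum_\nu\mathbb EY_\nu^2=O(n^{7/2}\log n)$.

*Proof.*

• *Step 1. Two equilibria.* Condition on the quantiles of two regular matchings $\mu,\mu'$. The pair $e=(p,a)$ blocks one of them exactly when $W_e$ lies in
$$\Gamma_e=\big(W_\mu(p),W_\mu(a)\big)\cup\big(W_{\mu'}(p),W_{\mu'}(a)\big).$$
Put $\mathcal E=\sum_e|\Gamma_e|$, summed over all $n^2$ pairs. By Lemma 2, the pairs in $\mu\cup\mu'$ contribute at most $2\sum|x_i-q|+2\sum|x_i'-q'|=O(1)$. Both matchings are therefore stable with conditional probability at most $Ce^{-\mathcal E}$.

If the ranges $[x_n,x_1]$ and $[x_n',x_1']$ are disjoint, then the matchings share no pair and $\mathcal E=\sum\xi_r+\sum\xi_r'$. The integral factorizes, and the computation of Lemma 1 bounds the total contribution of this case by $CM(n^2/M)^2=O(n^3L)$. It remains to treat overlapping ranges.

• *Step 2. A sum over paths.* Raise a level $t$ from $0$ to $1$. Give each agent a type $00$, $10$, $01$ or $11$, recording whether its quantiles in $\mu$ and in $\mu'$ are below $t$. We may assume that (F1) holds, since otherwise the probability that both matchings are stable is zero.

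Preferences are opposed, so (F1) says that the two members of a pair of $\mu\cup\mu'$ have the same type when $t$ reaches its quantile. Hence both sides always have the same numbers $f,b,d,c$ of agents of types $11,10,01,00$, respectively. The moves, and the numbers of ways to choose their two agents, are as follows.

| Move | Choices |
|---|---|
| $00\to11$, $\ 00\to10$, $\ 00\to01$ | $c^2$ each |
| $10\to11$ | $b^2$ |
| $01\to11$ | $d^2$ |

Put $s=n-f$. By inclusion–exclusion, the number of pairs with $t\in\Gamma_e$ is
$$R=(f+b)(c+d)+(f+d)(c+b)-fc=fs+c(b+d)+2bd.$$
Thus $\mathcal E=\int R\,dt$. Apart from the initial and final states, $R$ vanishes only when $b=n$ or $d=n$, and overlapping ranges exclude these two states.

Integrate the lowest quantile over $[0,1]$ and each later spacing over $(0,\infty)$. This bounds the overlapping contribution by $C$ times the total weight of paths from $c=n$ to $f=n$ that avoid the two excluded states. The weight of a path is the product of its numbers of choices and of $1/R$ over its intermediate states.

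• *Step 3. States with $c\ge1$.* Let $Z$ be the total weight of paths up to a given state, including that state's factor $1/R$, with $Z=1$ at the initial state. Define $\varphi$ by
$$Z=\frac{n!}{f!\,b!\,d!\,c!}\cdot\frac{n^2(n+1)}{c\,s(s+1)}\,\varphi(b,d,c).$$
Then $\varphi(0,0,n)=1$. At the other states, conditioning on the last move gives
$$\begin{aligned}R\,\varphi(b,d,c)={}&\frac{fs}{s+2}\Big[c\,\varphi(b,d,c+1)+(b+1)\varphi(b+1,d,c)+(d+1)\varphi(b,d+1,c)\Big]\\&+cb\,\varphi(b-1,d,c+1)+cd\,\varphi(b,d-1,c+1).\end{aligned}\tag{6}$$
Nonexistent states have coefficient zero. The coefficients sum to $R-2bd$, so $\varphi\le1$ by induction on $2f+b+d$.

Let $\gamma_b=\binom{2b}b4^{-b}$. We show by the same induction that
$$\varphi\le\psi:=12\,e^{8f/n}\,n^{-1/2}(s+1)\gamma_b\gamma_d.$$
Suppose first that $f<n/2$ and $bd<n$, which includes the initial state. Then $(b+1)(d+1)\le2n$. Since $\gamma_b\ge1/(2\sqrt{b+1})$, we get $\psi\ge12/(8\sqrt2)>1$, as required.

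In the remaining cases, substitute $\psi$ into the right side of (6). We use $\gamma_{b+1}/\gamma_b=(b+\frac12)/(b+1)$, and $b^2/(b-\frac12)\le b+1$ for $b\ge1$. The result is at most
$$\big(fs\,e^{-8/n}+c(b+d)+2c\big)\psi.$$
If $f\ge n/2$, then $fs(1-e^{-8/n})\ge2s\ge2c$. If $bd\ge n$, then $2bd\ge2c$. In both cases the display is at most $R\psi$, which completes the induction.

• *Step 4. States with $c=0$.* Every allowed state with $c=0$ has $R\ge(f\vee1)(b+d)$. By induction on $b+d$, the total weight of the continuations from such a state, including its own factor, is at most
$$\frac{f!\,b!\,d!}{(f\vee1)\,(n-1)!}.$$
Every path makes exactly one move from $c=1$ to $c=0$. From a state $(f,b,d,1)$, the three such moves and their continuations have total weight at most
$$\frac{f!\,b!\,d!}{(n-1)!}\Big(1+\frac{b+d+2}{f\vee1}\Big)\le\frac{f!\,b!\,d!}{(n-1)!}\cdot\frac{n+2}{f\vee1}.$$
Multiplying by the bound on $Z$ from Step 3, the weight of all paths is at most
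$$Cn^{9/2}\sum_{s=1}^n\frac1{s\,((n-s)\vee1)}\sum_{b+d=s-1}\gamma_b\gamma_d.$$
The inner sum equals $1$, because $\sum_b\gamma_by^b=(1-y)^{-1/2}$. The outer sum is $O(L/n)$. $\square$

## F Proof of Theorem 4

By Proposition 1, it suffices to bound the expectation of
$$\Lambda=\sum_t\sum_{e\in\mu_t}\big(|u_{e,t}-v|+|u_{e,t}-V_e|\big).$$
Always $\Lambda\le4nT$, so we may assume $T\ge mk$.

• *The good event.* With probability at least $1-1/T$, we have $\underline A_e\le A_e\le\overline A_e$ for all pairs and rounds. This follows from the sub-Gaussian tail bound and a union bound. On this event, every pair with $\Delta_e:=|V_e-v|\le\varepsilon$ inside a group stays live.

If $\varepsilon=2$, all pairs satisfy this condition. Otherwise each does so independently with probability at least $10\log(2nT)/d$. By Hall's theorem, a group of size $g$ lacks a perfect matching of such pairs only if some $r\times(g+1-r)$ submatrix contains none. Over all groups, this has probability at most $2\sum_{r\ge1}n^{2r}(2nT)^{-5r}\le1/T$. Outside these two failure events, only live pairs are matched.

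• *Per-step loss.* Let a matched pair play $\mathbf x,\mathbf y$, and let $w$ be the length of the interval $[\mathbf x^\top\underline A_e\mathbf y,\ \mathbf x^\top\overline A_e\mathbf y]$. By the choice of strategies, this interval contains $[\operatorname{val}\underline A_e,\operatorname{val}\overline A_e]$. It therefore contains $V_e$ and a point within $\varepsilon$ of $v$. It also contains $u_e$.

The pair thus contributes at most $\varepsilon+2w$ to $\Lambda$, and $\Delta_e\le\varepsilon+w$. If $w>\varepsilon$, then $\Delta_e\vee\varepsilon\le2w$. In all cases the contribution is at most
$$3\varepsilon+\frac{4w^2}{\Delta_e\vee\varepsilon}.$$

• *Summation.* The width $w$ is the mean confidence width of the entry about to be played. Given the market, Jensen's inequality bounds the expected sum of $w^2$, over the rounds in which $e$ is matched, by
$$H=8mk\log(1/\delta)(2+\log T).$$
The assumption on $v$ gives $\mathbb E[1/(\Delta_e\vee\varepsilon)]\le\frac12+c_2\log(2/\varepsilon)$. There are at most $2nd$ pairs inside groups, so
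$$\mathbb E\Lambda\le3nT\varepsilon+8ndH\big(\tfrac12+c_2\log(2/\varepsilon)\big)+8n=\tilde O(nT/d+ndmk).$$
The choice of $d$ gives the result. $\square$

## G Proof of Theorem 5

When $m=k=1$, matching the single agents to each other cannot increase instability. For a lower bound we may therefore complete each $\mu_t$ to a perfect matching by a fixed rule.

• *Posterior dispersion.* Condition on the history before round $t\le n^2$ and on $\mu_t$. Let $N_e$ and $\hat V_e$ be the number of observations of $e$ and their mean. The values are conditionally independent, with densities on $[-1,1]$ proportional to $\exp(-N_e(y-\hat V_e)^2/2)$.

Put $\kappa=4\sqrt L$. Let $G_t$ be the event that every observed pair has $\hat V_e$ within $\kappa/\sqrt{N_e}$ of $[-1,1]$. It is determined by the history and has probability $1-O(n^{-4})$. On $G_t$, the log-density of an observed pair falls by at most $3/2$ on an interval of length $1/(\kappa\sqrt{N_e})$ next to its mode. Hence every posterior density is at most $5\kappa\sqrt{1\vee N_e}$.

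A variable with density at most $\rho$ has mean distance at least $1/(4\rho)$ from any independent variable. Order the pairs of $\mu_t$ cyclically, and let $e'$ follow $e$. The triangle inequality gives $\operatorname{Disp}(\mu_t)\ge\frac12\sum_e|V_e-V_{e'}|$. Combining these facts with Proposition 1,
$$\mathbb E\,\mathbf{MI}(\mu_t,X_t)\ge\frac1{40\kappa}\,\mathbb E\Big[\mathbf 1_{G_t}\sum_{e\in\mu_t}(1\vee N_e)^{-1/2}\Big]-CL^2.\tag{7}$$

• *Statement 1.* Since $1\vee N_e\le t$, the right side of (7) is at least $n/(C\sqrt{tL})$ for $t\le n^2/(C'L^5)$, where $C'$ is a large constant. Summing over those of the first $T$ rounds that satisfy this condition gives the claim.

• *Statement 2.* UCB-MG selects a matching that is stable for the indices $\pm\hat V_e+\beta/\sqrt{1\vee N_e}$. Here $\beta^2=2\log(4T^2n^4)>9$, and $\hat V_e=0$ for an unplayed pair. With probability $1-o(1)$, all its confidence intervals are valid. On that event all partners are acceptable, so its matchings are perfect. Moreover, both indices of a pair with $N_e\ge9$ are at most $1+2\beta/3<\beta$, while both indices of an unplayed pair equal $\beta$.

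Suppose that $\mu_t$ contained $t$ pairs with $N_e\ge9$. A row of one of them has met at most $t-1$ columns, so it has never met one of these $t$ columns. The two would block $\mu_t$ under the indices, a contradiction. For $t\le n/2$, at least $n/2$ matched pairs therefore have $N_e\le8$. By (7), each round costs at least $n/(C\sqrt L)$ in expectation. $\square$
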